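\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}

\title{Exact minimax power of rank tests of homogeneity\\ on chi-squared sets of alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

key words: homogeneity, chi-squared test, rank tests, asymptotic minimaxity.

\begin{abstract}
Two samples of sizes of order $n$ are observed on $[0,1]$, and this interval is divided into $m_n\to\infty$ equal cells. Under the alternative the chi-squared functional is at least $b_n$ and the density of the first sample lies in a fixed $\mathbb{L}_2$-ball. For $m_n=o(n)$ chi-squared tests need $b_n$ of order $m_n^{1/2}$. We prove that rank tests then need order $m_n^{2/3}$, and we find the exact asymptotics of their minimax type II error probability. It is Gaussian, with a shift proportional to $b_n^{3/2}/m_n$ and a constant given by an extremal problem. For arbitrary growth of $m_n$ we find the order of $b_n$ that is necessary and sufficient for rank tests.
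\end{abstract}

\section{Introduction}

The power of chi-squared tests with a growing number of cells is known with exact constants in goodness-of-fit problems \cite{er97,is,kip}. In particular, these tests are asymptotically minimax on the set of all distributions whose chi-squared functional is at least $b_n$ \cite{er97}. With $m_n$ cells, their type II error probability on this set is
\begin{equation}\label{gof}
\Phi\bigl(x_\alpha-(2m_n)^{-1/2}b_n\bigr)+o(1).
\end{equation}
Here $\Phi$ is the standard normal distribution function, $\alpha$ is the level and $\Phi(x_\alpha)=1-\alpha$.

Let $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_{l_n}$ be independent samples from distributions $F$ and $G$ on $[0,1]$, with $a_n=n/l_n\asymp1$. Let $r_{nj}$ and $s_{nj}$ be the probabilities that $F$ and $G$ give to $m=m_n$ cells $I_{nj}$ of equal length. Put
\[
T_n(F-G)=nm\sum_{j=1}^m(r_{nj}-s_{nj})^2 .
\]
Ermakov \cite{er21} studies the hypothesis $F=G$ against the alternatives $T_n(F-G)\ge b_n$. He assumes that $m_n=o(n)$ and that $F$ has a density $f$ with $\|f\|^2<C_0$. The critical order of $b_n$ is again $m_n^{1/2}$; see also \cite{cdvv,kbw} for the minimax rate in the multinomial model.

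The null distribution of the chi-squared statistic now depends on the nuisance parameter $F$. The classical way to remove this dependence is to use ranks, as do the two-sample Kolmogorov--Smirnov and Cram\'er--von Mises tests, the runs test \cite{ww} and chi-squared tests with cells bounded by order statistics \cite{hr}. In many problems ranks cost little or nothing. This is so for regular parametric alternatives \cite{hs}, for regression alternatives separated in the supremum norm \cite{ro} and for sparse mixtures \cite{aw}.

We show that the results of \cite{er21} cannot be improved in this direction, and we determine the loss exactly. If $m_n\to\infty$ and $m_n=o(n)$, the minimax type II error probability of rank tests is
\begin{equation}\label{main}
\Phi\left(x_\alpha-\frac{\kappa\, b_n^{3/2}}{(1+a_n)^{3/2}\,(C_0-1)^{1/2}\,m_n}\right)+o(1).
\end{equation}
The absolute constant $\kappa\in(0,0.42)$ is the value of the extremal problem (\ref{kappa}); we have no closed form for it. Thus the critical order is $m_n^{2/3}$. On the sets with $b_n\asymp m_n^{1/2}$ no rank test has asymptotic worst-case power above its level. The loss is due to ranks and not to exact calibration, since permutation tests attain the minimax rate \cite{kbw}. We also find the critical order for arbitrary $m_n\to\infty$. It equals $m_n^{2/3}$ if and only if $m_n=O(n)$.

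The reason for the loss is as follows. The $\mathbb{L}_2$-ball allows about $m^{1/3}$ cells of probability about $m^{-2/3}$. The chi-squared statistic knows where these cells are. A rank test has to look for them among about $m^{2/3}$ positions.

The lower bound uses Ingster's method of product mixtures and the Hilbert norm on priors from \cite{is}. The matching test comes from a duality of the kind used by Barankin \cite{ba} in unbiased estimation. It is a polynomial in the counts of random cells, supplemented by statistics that control very short and very long cells.

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $[x]$ for the integer part, $|J|$ for the length of an interval, $|z|$ for the Euclidean norm and $\|\cdot\|$ for the $\mathbb{L}_2$-norm. The relation $x_n\asymp y_n$ means $c<x_n/y_n<C$.

\section{Main results}

\subsection{Setup}

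We always assume that $a_n\asymp1$, that $m=m_n\to\infty$ and that $C_0>1$ is fixed. We write $l=l_n$. Let $\Xi(C_0)$ be the set of distributions with a density $f$ such that $\|f\|^2<C_0$. We test $\mathbb{H}_0: F=G\in\Xi(C_0)$ against
\[
\Psi_n(b_n)=\{(F,G):\ T_n(F-G)\ge b_n,\ F\in\Xi(C_0)\}.
\]
No other condition is imposed on $G$.

Order the pooled sample and replace each observation by the letter $X$ or $Y$. Ties occur only among the $Y$'s and do not affect this \emph{word}. A \emph{rank test} $K_n$ is a possibly randomized test that depends only on the word. Let $\alpha(K_n)$ be its type I error probability and $\beta(K_n,\Psi)$ the supremum of its type II error probabilities over $\Psi$ (zero for empty $\Psi$). Put
\[
\beta_n(\alpha,b_n)=\inf\{\beta(K_n,\Psi_n(b_n)):\ K_n\mbox{ is a rank test},\ \alpha(K_n)\le\alpha\}.
\]

Put $p=n/(n+l)$, $c_+=a_n^{-1/2}$ and $c_-=a_n^{1/2}$. For a pair $(F,G)$ let $H=pF+(1-p)G$, let $H^{-1}$ be its quantile function and let
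\[
u=\frac1{c_++c_-}\,\frac{d(F-G)}{dH}\circ H^{-1}.
\]
The map $H^{-1}$ takes the densities $1+c_+u$ and $1-c_-u$ to $F$ and $G$. In the study of rank tests we may therefore assume that the samples have these densities. The cells become unknown intervals $J_j=\{t:H^{-1}(t)\in I_{nj}\}$. With $u(J)=\int_Ju\,dt$ we have
\begin{equation}\label{tr}
|J_j|=r_{nj}-c_+u(J_j),\qquad (n+l)\sum_{j=1}^mu(J_j)^2=\frac{T_n(F-G)}{(1+a_n)m}.
\end{equation}

Let $N$ be an integer and let $u:[0,1]\to[-c_-,c_+]$ be measurable. Denote by $\Pb_u$ the law of two independent Poisson processes, of $X$-points with intensity $Np(1+c_+u)$ and of $Y$-points with intensity $N(1-p)(1-c_-u)$. Give the mark $\xi=c_+$ to $X$-points and $\xi=-c_-$ to $Y$-points. The pooled points $t_1<t_2<\cdots$ have constant intensity $N$, and their marks satisfy
\begin{equation}\label{marks}
\E_u[\xi\mid t]=u(t),\qquad \xi^2=1+(c_+-c_-)\xi,\qquad
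\frac{d\Pb_u}{d\Pb_0}=\prod_i(1+u(t_i)\xi_i).
\end{equation}

Our tests prepare the data as follows. Put $n_0=[n^{5/6}]$ and $N=[(n+l)(1-n^{-1/8})]$. Permute each sample at random and set aside $n_0$ observations of each. Form a \emph{pilot sample} by taking, for each $i\le n_0$, the $i$th of these $X$'s with probability $p$ and the $i$th of these $Y$'s otherwise. The pilot sample is uniform on $[0,1]$. From the remaining $X$'s and $Y$'s take Poisson numbers of observations with means $Np$ and $N(1-p)$. There are enough observations with probability $1-o(1)$; otherwise the test accepts. Up to this event we observe $\Pb_u$, independently of the pilot sample.

Given $M=O(n^{2/3})$, the pilot order statistics of ranks $[i(n_0+1)/M]$, $1\le i<M$, divide $[0,1]$ into \emph{rank cells} $\Delta_1,\ldots,\Delta_M$. Each of them consists of $(n_0+1)/M+O(1)\ge cn^{1/6}$ uniform spacings. By Chernoff's bound, with probability $1-o(1)$,
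\begin{equation}\label{reg}
\max_i\bigl|M|\Delta_i|-1\bigr|\le n^{-1/20}.
\end{equation}
When analysing the tests we condition on a pilot sample satisfying (\ref{reg}) and take $n$ large. All statistics below are functions of the word and of independent randomization.

\subsection{Test statistics $Q_\lambda$ and $R_k$}

For $1\le\lambda\le N$ put $\theta=1-\lambda/N$ and, with $0^0=1$,
\[
Q_\lambda=N^{-1}\lambda^{1/2}\sum_{i<j}\theta^{\,j-i-1}\xi_i\xi_j,\qquad
V_\lambda(t)=\int_{-\infty}^te^{-\lambda(t-s)}u(s)\,ds .
\]
Here $u$ is extended by zero and $V_\lambda$ is regarded as an element of $\mathbb{L}_2(\mathbb{R})$. The statistic $Q_N$ is a version of the runs statistic.

For an interval $\Delta$ put
\[
z(\Delta)=(NM)^{1/2}u(\Delta),\qquad e_q(\Delta)=(M/N)^{q/2}\sum\xi_{i_1}\cdots\xi_{i_q},\qquad e_0(\Delta)=1,
\]
where the sum is over ordered $q$-tuples of distinct points in $\Delta$. A \emph{block of level $k$} is a union $\Delta_{(i-1)2^k+1}\cup\cdots\cup\Delta_{i2^k}$ with $i2^k\le M$. For $0\le k\le\log_2M$ put
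\[
R_k=(M2^{-k})^{-1/2}\sum_{\Delta\ {\rm of\ level}\ k}4^{-k}e_4(\Delta).
\]

\begin{lemma}\label{lmom}
We have
\[
\E_uQ_\lambda=N\lambda^{3/2}\|V_\lambda\|^2,\qquad
\E_uR_k=(M2^{-k})^{-1/2}\sum_{\Delta\ {\rm of\ level}\ k}4^{-k}z(\Delta)^4 .
\]
Each of these statistics $Z$ satisfies $\Var_uZ\le C(1+(\E_uZ)^{3/2})$.
\end{lemma}

Let $\lambda_k=\min(2^kM,N)$, $0\le k\le k_*$, where $k_*$ is the first index with $\lambda_k=N$. Fix $A\ge1$. Give the threshold $A$ to $Q_N$. Give the threshold $A(k+1)$ to $Q_{\lambda_k}$, $k<k_*$, and to $R_k$. The test $K_{1n}$ rejects if one of these statistics exceeds its threshold. Put
\[
m_*=\min(m,n^{5/4}),\qquad b_n^*=m^{2/3}+m\,m_*^{1/3}n^{-2/3}.
\]
The order of $b_n^*$ is $m^{2/3}$ for $m\le n$, it is $m^{4/3}n^{-2/3}$ for $n\le m\le n^{5/4}$, and it is $mn^{-1/4}$ for $m\ge n^{5/4}$.

\begin{theorem}\label{th1}
Rank tests with $\alpha(K_n)+\beta(K_n,\Psi_n(b_n))\to0$ exist if and only if $b_n/b_n^*\to\infty$. In that case one can take $K_{1n}$ with $M=[\min(m,n)^{2/3}]$, $A\to\infty$ and $A=o(b_n/b_n^*)$.

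If $b_n=o(b_n^*)$, then $\beta_n(\alpha,b_n)\to1-\alpha$ for each $\alpha\in(0,1)$.
\end{theorem}

\subsection{Test statistic $S_n$ and asymptotic minimaxity}

A \emph{configuration} is a pair $(\mu,\mathcal J)$, where $\mu$ is a step function on $[0,1]$ and $\mathcal J$ is a finite, possibly empty, family of disjoint subintervals. Consider a random configuration with finitely many values, and let $\mu'$ be an independent copy of $\mu$. Put
\[
\gamma_1=\E\sum_{J\in\mathcal J}\Bigl(\int_J\mu\Bigr)^2,\qquad
\gamma_2=\E\sum_{J\in\mathcal J}|J|^2,\qquad
\gamma_3=\E\exp\Bigl\{\int_0^1\mu\mu'\Bigr\}-1 .
\]
Define $\kappa\ge0$ by
\begin{equation}\label{kappa}
\kappa^2=\inf\frac{\gamma_2\gamma_3}{\gamma_1^3},
\end{equation}
where the infimum is over all such random configurations with $\gamma_1>0$.

For an integer $D\ge1$, $\tau>0$ and $z\in\mathbb{R}^D$ put
\[
\Gamma_\tau(z)=\max\sum_J\Bigl\{\Bigl(\sum_{i\in J}z_i\Bigr)^2-\tau(\#J)^2\Bigr\}.
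\]
The maximum is over families, possibly empty, of disjoint intervals $J\subset\{1,\ldots,D\}$. Let $\mathcal H$ be the Hilbert space of real power series $P(z)=\sum_{\mathbf k\ne0}c_{\mathbf k}z^{\mathbf k}$, indexed by multi-indices $\mathbf k$, with $\|P\|_{\mathcal H}^2=\sum\mathbf k!\,c_{\mathbf k}^2<\infty$.

\begin{lemma}\label{lpol}
We have $0<\kappa<0.42$. For any $D$, $\tau$ and $\epsilon>0$ there are $c>0$ and a polynomial $P\in\mathcal H$ of even degree $d\ge2$ such that
\begin{equation}\label{pol}
P(z)\ge\Gamma_\tau(z)+c(|z|^2+|z|^d)\ \mbox{ for all }z,\qquad
\|P\|_{\mathcal H}\le(1+\epsilon)\frac2\kappa\Bigl(\frac D{27\tau}\Bigr)^{1/2}.
\end{equation}
\end{lemma}

Fix such a polynomial and let $M$ be a multiple of $D$. Arrange the rank cells in a cycle and cut it into $M/D$ groups of $D$ consecutive cells. Choose one of the $D$ possible cuts uniformly at random. For the $i$th group $\Delta_{i,1},\ldots,\Delta_{i,D}$ put
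\[
z^{(i)}=(z(\Delta_{i,1}),\ldots,z(\Delta_{i,D})),\qquad
\hat P_i=\sum_{\mathbf k}c_{\mathbf k}\prod_{j=1}^De_{k_j}(\Delta_{i,j}),
\]
and define
\[
S_n=(M/D)^{-1/2}\|P\|_{\mathcal H}^{-1}\sum_i\hat P_i .
\]

\begin{lemma}\label{lclt}
Given the cut, $\E_u\hat P_i=P(z^{(i)})$. If $P$ and $x$ are fixed and $M\to\infty$, then
\[
\Pb_u(S_n\le x)=\Phi(x-\E_uS_n)+o(1)
\]
uniformly in $u$, in the cut and in pilot samples satisfying (\ref{reg}).
\end{lemma}

The test $K_{2n}$ rejects if $K_{1n}$ rejects or if $S_n>x_{\alpha-2\epsilon}$. Its parameters depend on $\epsilon$, $C_0$ and $b_n$, and are chosen in Subsection \ref{send}. As $\epsilon\to0$, these tests attain the following bound.

\begin{theorem}\label{th2}
Let $m_n=o(n)$. For each $\alpha\in(0,1)$ and each sequence $b_n>0$,
\begin{equation}\label{exact}
\beta_n(\alpha,b_n)=\Phi\left(x_\alpha-\frac{\kappa\, b_n^{3/2}}{(1+a_n)^{3/2}(C_0-1)^{1/2}m_n}\right)+o(1).
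\end{equation}
The inequality ``$\ge$'' holds whenever $m_n=o(n^{3/2})$.
\end{theorem}

The lower bound uses only pairs for which both distributions belong to $\Xi(C_0)$ and both densities are $O(m_n^{1/3})$. So (\ref{exact}) is unchanged if we also require $G\in\Xi(C_0)$.

\section{Proof of Theorems}

\subsection{Lower bounds}\label{slow}

For $u:[0,1]\to[-c_-,c_+]$ with $\bar u=\int_0^1u\,dt\in(-c_-,c_+)$ define the densities
\[
f_u=\frac{1+c_+u}{1+c_+\bar u},\qquad g_u=\frac{1-c_-u}{1-c_-\bar u}.
\]

\begin{lemma}\label{llay}
Let $\mathcal J$ be a family of $\nu$ disjoint subintervals of $[0,1]$, and let $m'=m-2\nu-1>0$. There is a pair $(F,G)$ for which the word has the same law as for $(f_u,g_u)$, and
\[
T_n(F-G)\ge nm\sum_{J\in\mathcal J}\Bigl(\int_J(f_u-g_u)\Bigr)^2,\qquad
\|f\|^2\le\frac m{m'}\int_0^1f_u^2+m\sum_{J\in\mathcal J}|J|\int_Jf_u^2 .
\]
\end{lemma}

\begin{proof}
Go from left to right. Assign one cell $I_{nj}$ to each $J\in\mathcal J$, and $\lceil m'h\rceil$ cells to each complementary gap of length $h$. At most $\nu+m'+\nu+1=m$ cells are used. Let $L$ map the assigned cells linearly and increasingly onto the corresponding interval or gap, and put $L=1$ on the unused cells. The slope of $L$ is $m|J|$ on the cell of $J$ and at most $m/m'$ elsewhere. Take $f=(f_u\circ L)L'$ and $g=(g_u\circ L)L'$. All assertions follow by the change of variable $t=L(x)$.
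\end{proof}

In this subsection we take $N=[(n+l)(1+n^{-1/8})]$. If $\bar u=O(n^{-1/2})$, then with $\Pb_u$-probability $1-o(1)$ there are at least $n$ $X$-points and $l$ $Y$-points. Selecting $n$ and $l$ of them at random gives samples from $f_u$ and $g_u$. Hence a rank test gives a test based on the word of the Poisson process, with no larger level and the same power up to $o(1)$. It is enough to bound the power of such tests.

\begin{proof}[Proof of the lower bound in Theorem \ref{th2}]
Let $m=o(n^{3/2})$. The function $\beta_n(\alpha,b)$ is nonincreasing in $b$ and takes values in $[0,1-\alpha]$. Passing to subsequences, it therefore suffices to prove either inequality in (\ref{exact}) when
\begin{equation}\label{B}
\frac{b_n}{(1+a_n)m^{2/3}}\to B\in(0,\infty).
\end{equation}

Fix $B'>B$, $C'\in(0,C_0-1)$ and a random configuration with $\gamma_1>0$. Define $\Theta>0$ and $\omega>0$ by
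\[
\omega\gamma_1\Theta^{-1/2}=B',\qquad \omega\gamma_2\Theta^{-3/2}=C' .
\]
Divide $[0,1]$ into $M=[\Theta m^{2/3}]$ equal segments. Make each segment active with probability $\omega M^{-1/2}$, independently. If the $i$th segment is active, draw an independent configuration $(\mu_i,\mathcal J_i)$, put
\[
u(t)=(M/N)^{1/2}\mu_i(Mt-i+1)
\]
on this segment, and move $\mathcal J_i$ to it by the same affine change of variable. Put $u=0$ on the other segments. Let $\mathcal J$ be the family of all intervals obtained.

We have $\sup|u|\to0$. By the law of large numbers, with probability $1-o(1)$ there are $O(m^{1/3})$ active segments and
\[
N\sum_{J\in\mathcal J}u(J)^2=(B'+o(1))m^{-1/3},\qquad m\sum_{J\in\mathcal J}|J|^2=C'+o(1).
\]
On this event $\bar u=O(n^{-1/2})$, and so
\[
\int_J(f_u-g_u)=(c_++c_-)u(J)+O(|J|n^{-1/2}).
\]
The squares of the remainders sum to $O(1/(mn))=o(m^{-1/3}/N)$. Since $n(c_++c_-)^2=(1+a_n)(n+l)$, the pair given by Lemma \ref{llay} satisfies
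\[
T_n(F-G)\ge(B'+o(1))(1+a_n)m^{2/3},\qquad\|f\|^2\le1+C'+o(1).
\]
Thus it belongs to $\Psi_n(b_n)$ for large $n$. The same bound holds for $\|g\|^2$, and both densities are $O(m/M)=O(m^{1/3})$.

By (\ref{marks}), the likelihood ratio of the mixture of the laws $\Pb_u$ with respect to $\Pb_0$ is $\prod_{i=1}^M(1+\omega M^{-1/2}\zeta_i)$. Here $1+\zeta_i$ is the average, over the configuration, of $\prod(1+u(t_j)\xi_j)$ taken over the points of the $i$th segment when it is active. Under $\Pb_0$ the $\zeta_i$ are i.i.d.\ with mean zero. The exponential formula for Poisson processes gives
\begin{gather*}
\E_0\prod_j(1+u(t_j)\xi_j)(1+u'(t_j)\xi_j)=\exp\Bigl\{N\int uu'\Bigr\},\\
\E_0\prod_j(1+u(t_j)\xi_j)^4\le\exp\Bigl\{CN\int u^2\Bigr\}.
\end{gather*}
Hence $\E_0\zeta_i^2=\gamma_3$ and $\E_0\zeta_i^4\le C$. By Taylor's formula and Lyapunov's theorem, the logarithm of the likelihood ratio converges under $\Pb_0$ to the normal law with mean $-\sigma_1^2/2$ and variance
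\[
\sigma_1^2=\omega^2\gamma_3=\frac{B'^3}{C'}\,\frac{\gamma_2\gamma_3}{\gamma_1^3}.
\]
The Neyman--Pearson lemma and Le Cam's third lemma give $\liminf\beta_n(\alpha,b_n)\ge\Phi(x_\alpha-\sigma_1)$. It remains to let $B'\to B$ and $C'\to C_0-1$ and to take the infimum over configurations.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{th1}]
Passing to subsequences, we may assume that $b_n=O(b_n^*)$ and that either $m=O(n)$ or $m/n\to\infty$. In the first case $b_n^*\asymp m^{2/3}$ and the preceding bound applies.

Let $m/n\to\infty$. Write $b_n=B_nm\,m_*^{1/3}n^{-2/3}$, so that $B_n\le B$ for some $B$. For a small fixed $\eta>0$ put $\nu=N[\eta m_*/N]$ and define $\delta$ by $nm\nu\delta^2=b_n$. Then
\[
(\nu\delta)^2\le B\eta,\qquad N^5\nu^2\delta^6\le CB_n^3/\eta .
\]
Divide $[0,1]$ into $N$ equal segments, and place in each of them $\nu/N$ disjoint intervals of length $\delta$, called slots. Split each slot into a part of length $p\delta$ where $u=c_+$ and a part of length $(1-p)\delta$ where $u=-c_-$. Choose the order of the two parts by independent fair coins. Put $u=0$ outside the slots, so that $\bar u=0$.

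Apply Lemma \ref{llay} to the parts where $u=-c_-$. On each of them $f_u=0$ and $\int g_u=\delta$. Therefore $T_n(F-G)\ge b_n$, and $\|f\|^2\le(m/m')(1+\nu\delta/p)<C_0$ if $\eta$ is small.

Reveal the word of each segment separately. These words are independent, and their lengths are Poisson with mean one under both $\Pb_0$ and the mixture. If a slot contains one or two points, their letters, read from left to right, are independent and equal to $X$ with probability $p$. For two points this is due to the fair coin. So, given that a segment contains $k$ points, its word has the null law unless some slot contains at least three of them. This event has probability at most $k^3(\nu/N)(N\delta)^3$.

Every word of length $k$ has null probability at least $C^{-k}$. Hence the $\chi^2$-divergence for one segment is at most
\[
\sum_k\frac{C^kk^6}{k!}\,(\nu/N)^2(N\delta)^6\le CN^4\nu^2\delta^6 .
\]
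The second moment of the full likelihood ratio is thus at most $\exp\{CB_n^3/\eta\}$. It is bounded, so the average power tends to zero if the level does. If $B_n\to0$, it tends to one, and the average power is at most $\alpha+o(1)$.
\end{proof}

\subsection{Expectations and variances}

We use two facts on a Poisson process $\Pi$ with finite intensity measure $\varrho$ \cite[Theorems 4.4 and 18.7]{lp}. The Mecke formula states that, whenever the expressions are absolutely integrable,
\[
\E\sum\varphi(x_1,\ldots,x_q,\Pi)=\int\E\,\varphi(x_1,\ldots,x_q,\Pi\cup\{x_1,\ldots,x_q\})\,d\varrho^q,
\]
the sum being over ordered tuples of distinct points. The Poincar\'e inequality states that, for square integrable $\varphi(\Pi)$,
\[
\Var\,\varphi(\Pi)\le\int\E\bigl(\varphi(\Pi\cup\{x\})-\varphi(\Pi)\bigr)^2\,d\varrho .
\]

\begin{proof}[Proof of Lemma \ref{lmom}]
Put $Q=N\lambda^{-1/2}Q_\lambda$, and let $n(s,t)$ be the number of points in $(s,t)$. We have $\E_u\theta^{n(s,t)}=e^{-\lambda(t-s)}$ and $V_\lambda'=u-\lambda V_\lambda$. Hence
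\begin{equation}\label{EQ}
\E_uQ=N^2\iint_{s<t}u(s)u(t)e^{-\lambda(t-s)}ds\,dt=N^2\int uV_\lambda=N^2\lambda\|V_\lambda\|^2 .
\end{equation}

Let $L_t^-=\sum_{i\ge0}\theta^i\xi_{(i)}$, where $\xi_{(0)},\xi_{(1)},\ldots$ are the marks to the left of $t$, starting with the nearest one. Define $L_t^+$ in the same way on the right. Then $(1-\theta)|L_t^\pm|\le C$ and $\E_uL_t^-=NV_\lambda(t)$.

Adding a point $s<t$ with mark $\xi$ changes $L_t^-$ by $\theta^{n(s,t)}(\xi-(1-\theta)L_s^-)$. By the Poincar\'e inequality,
\[
\Var_uL_t^-\le CN\int_0^te^{-N(1-\theta^2)(t-s)}ds\le CN/\lambda .
\]
Thus $\int_0^1\E_u(L_t^-)^2dt\le CN/\lambda+N^2\|V_\lambda\|^2$. The same bound holds for $L_t^+$, because the double integral in (\ref{EQ}) is invariant under reflection.

Adding a point $t$ with mark $\xi$ changes $Q$ by $\xi(L_t^-+L_t^+)-(1-\theta)L_t^-L_t^+$. This is at most $C(|L_t^-|+|L_t^+|)$ in absolute value. Therefore $\Var_uQ\le CN(N/\lambda+N^2\|V_\lambda\|^2)$, which gives $\Var_uQ_\lambda\le C(1+\E_uQ_\lambda)$.

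Now expand a product of at most four statistics $e_q(\Delta)$ and group the terms according to which points coincide. By the Mecke formula, a point shared by exactly $j$ of the statistics contributes to the expectation the factor
\[
v_j=N(M/N)^{j/2}\int_\Delta\E_u[\xi^j\mid t]\,dt .
\]
By (\ref{marks}) and $M\le N$,
\begin{equation}\label{v}
\begin{gathered}
v_1=z(\Delta),\qquad v_2=M|\Delta|+(c_+-c_-)(M/N)^{1/2}z(\Delta),\\
|v_j|\le CM|\Delta|,\qquad 2\le j\le4 .
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{ee}
\E_ue_q(\Delta)=v_1^q,\qquad
\E_ue_q(\Delta)e_{q'}(\Delta)=\sum_{i=0}^{\min(q,q')}\binom qi\binom{q'}i\,i!\,v_2^i\,v_1^{q+q'-2i}.
\end{equation}
This gives $\E_uR_k$. For a block of level $k$ put $y_\Delta=2^{-k/2}z(\Delta)$. By (\ref{reg}), (\ref{v}) and (\ref{ee}), $\Var_u[4^{-k}e_4(\Delta)]\le C(1+y_\Delta^6)$. Blocks of one level are independent, $\sum y_\Delta^6\le(\sum y_\Delta^4)^{3/2}$ and $M2^{-k}\ge1$. Hence $\Var_uR_k\le C(1+(\E_uR_k)^{3/2})$.
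\end{proof}

Given the pilot sample, call an alternative \emph{moderate} if the expectation of each statistic used in $K_{1n}$ is at most twice its threshold. By Lemma \ref{lmom} and Chebyshev's inequality,
\begin{equation}\label{err}
\E_0K_{1n}\le CA^{-2},\qquad \E_u(1-K_{1n})\le CA^{-1/2}\quad\mbox{if $u$ is not moderate.}
\end{equation}

\subsection{Estimate of $T_n(F-G)$ for moderate alternatives}

Let $\tilde J_j$ be the union of the rank cells contained in $J_j$, and let $\nu_j$ be their number. Put $\Lambda=\sum_j\nu_j^2$ and $\mathcal E=N\sum_ju(J_j)^2$.

\begin{lemma}\label{lmod}
For a moderate alternative with $F\in\Xi(C_0)$ and for any $D_0\ge1$,
\begin{gather}
\sum_j\bigl(z(J_j)-z(\tilde J_j)\bigr)^2\le CAM\bigl(M^{-1/2}+m_*^{1/3}n^{-2/3}\bigr),\label{short}\\
\sum_{j:\,\nu_j\ge D_0}z(\tilde J_j)^2\le C(A\Lambda)^{1/2}M^{1/4}D_0^{-1/8},\label{long}\\
\mathcal E\le CA\bigl(M^{-1/2}+M^{1/4}m^{-1/2}+m_*^{1/3}n^{-2/3}\bigr).\label{rough}
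\end{gather}
The constants here and in (\ref{err}) depend only on $C_0$ and on the bounds for $a_n$.
\end{lemma}

\begin{proof}
The proof of (\ref{short}) follows the idea of Peetre's embedding of $B^{1/2}_{2,1}$ into the functions of bounded $2$-variation \cite{pe}. Each set $J_j\setminus\tilde J_j$ is a union of at most two intervals, each inside a rank cell. This gives at most $2m$ disjoint intervals of length at most $2/M$. Let $\delta_i\varphi$ be the increments of a function $\varphi$ over these intervals, and put $\|\varphi\|_*^2=\sum_i(\delta_i\varphi)^2$. The left side of (\ref{short}) is at most $2NM\|U\|_*^2$, where $U(t)=\int_0^tu$. Write
\[
U=(U-V_M)+\sum_{k<k_*}W_k+V_N,\qquad W_k=V_{\lambda_k}-V_{\lambda_{k+1}} .
\]
Since the alternative is moderate,
\[
\|V_{\lambda_k}\|^2\le2A(k+1)N^{-1}\lambda_k^{-3/2},\qquad\|V_N\|^2\le2AN^{-5/2}.
\]

As $(U-V_M)'=MV_M$, the Cauchy--Schwarz inequality gives
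\[
\|U-V_M\|_*^2\le2M\|V_M\|^2\le4AN^{-1}M^{-1/2}.
\]
Next, $(x-y)^2\le2\bigl|x|x|-y|y|\bigr|$ and $W_k'=\lambda_{k+1}V_{\lambda_{k+1}}-\lambda_kV_{\lambda_k}$. Hence
\[
\|W_k\|_*^2\le4\int|W_kW_k'|\le4\|W_k\|\,\|W_k'\|\le CA(k+1)N^{-1}(2^kM)^{-1/2}.
\]
Finally, $|V_N'|\le C$ and $|x-y|^3\le4|x^3-y^3|$. Hence
\[
\sum_i|\delta_iV_N|\le C,\qquad\sum_i|\delta_iV_N|^3\le12\int V_N^2|V_N'|\le CAN^{-5/2}.
\]
By H\"older's inequality, $\|V_N\|_*^2$ is bounded both by $(2m)^{1/3}(CAN^{-5/2})^{2/3}$ and by $(CAN^{-5/2})^{1/2}$. So $\|V_N\|_*^2\le CAm_*^{1/3}n^{-5/3}$. The triangle inequality for $\|\cdot\|_*$ now gives (\ref{short}).

Each $\tilde J_j$ is a disjoint union of blocks of levels $k\le\log_2\nu_j$, with at most two blocks of each level. Let $z_{jk}$ be the sum of $z(\Delta)$ over its blocks of level $k$. The indices $j$ with $\nu_j\ge D_0$ use at most $2\Lambda/\max(2^k,D_0)^2$ blocks of this level. By the Cauchy--Schwarz inequality and $\E_uR_k\le2A(k+1)$,
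\begin{align*}
\sum_{j:\,\nu_j\ge D_0}z_{jk}^2
&\le\frac{4\,(A(k+1)\Lambda)^{1/2}M^{1/4}2^{3k/4}}{\max(2^k,D_0)}\\
&\le4\,(A(k+1)\Lambda)^{1/2}M^{1/4}2^{-k/8}D_0^{-1/8}.
\end{align*}
Summing the square roots over $k$ gives (\ref{long}).

We have $\sum r_{nj}^2\le\|f\|^2/m$. So (\ref{tr}) implies
\begin{equation}\label{len}
\Bigl(\sum_j|J_j|^2\Bigr)^{1/2}\le(C_0/m)^{1/2}+c_+(\mathcal E/N)^{1/2}.
\end{equation}
Also $\nu_j\le2M|J_j|$ and $\sum z(J_j)^2=M\mathcal E$. Thus (\ref{short}) and (\ref{long}) with $D_0=1$ give
\[
\mathcal E\le CA\bigl(M^{-1/2}+m_*^{1/3}n^{-2/3}\bigr)+CA^{1/2}M^{1/4}\bigl(m^{-1/2}+(\mathcal E/N)^{1/2}\bigr).
\]
The term on the right containing $\mathcal E$ is at most $\mathcal E/2+CAM^{1/2}/N$. Since $M\le N$, this proves (\ref{rough}).
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th1}]
Take $M=[\min(m,n)^{2/3}]$. By (\ref{tr}) and (\ref{rough}), a moderate alternative has $T_n(F-G)\le CAb_n^*$. If $A=o(b_n/b_n^*)$, then $\Psi_n(b_n)$ contains no moderate alternative for large $n$. It remains to apply (\ref{err}).
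\end{proof}

\subsection{Construction of the polynomial}

\begin{proof}[Proof of Lemma \ref{lpol}]
Suppose that $\kappa=0$, and take any $m_n\to\infty$ with $m_n=o(n)$. By Subsection \ref{slow}, $\beta_n(\alpha,Bm^{2/3})\to1-\alpha$ for every $B$. The same then holds for some sequence $B=B_n\to\infty$, which contradicts Theorem \ref{th1}. So $\kappa>0$.

For the upper bound take one interval $J=[x,x+h)$, with $x$ uniform on an equally spaced grid in $[0,1-h]$. Take $\mu=\pm(3/h)^{1/2}\mathbf 1_J$ with a fair sign. Then $\gamma_1=3h$ and $\gamma_2=h^2$. If first the mesh and then $h$ tend to zero,
\[
\gamma_3/h\to2\int_0^1(\cosh3y-1)\,dy<4.68 .
\]
Hence $\kappa^2<4.68/27<0.42^2$.

\emph{A majorant in $\mathcal H$.} Put $\varkappa_\tau=2\kappa^{-1}(D/(27\tau))^{1/2}$. The reproducing kernel of $\mathcal H$ is $k_z(y)=e^{\langle z,y\rangle}-1$. Let $z$ be a random vector with finitely many values. Attach to it the function $\mu$ equal to $D^{1/2}z_i$ on $[(i-1)/D,i/D)$, and the intervals corresponding to a maximizing family in $\Gamma_\tau(z)$. For this random configuration
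\[
\E\,\Gamma_\tau(z)=D\gamma_1-\tau D^2\gamma_2,\qquad\|\E\,k_z\|_{\mathcal H}^2=\gamma_3 .
\]
For $x,y>0$ we have $x-y\le2x^{3/2}(27y)^{-1/2}$. Together with (\ref{kappa}) this gives
\begin{equation}\label{dual}
\E\,\Gamma_\tau(z)\le\varkappa_\tau\|\E\,k_z\|_{\mathcal H}=\max_{\|\psi\|_{\mathcal H}\le\varkappa_\tau}\E\,\psi(z).
\end{equation}
If $\gamma_1=0$, then (\ref{dual}) is trivial.

For a finite set $Z\subset\mathbb{R}^D$, the vectors $(\psi(z)-\Gamma_\tau(z))_{z\in Z}$ with $\|\psi\|_{\mathcal H}\le\varkappa_\tau$ form a compact convex set. It meets the nonnegative orthant, since otherwise a separating hyperplane would give a probability measure on $Z$ violating (\ref{dual}). By weak compactness of the ball, there is $\psi_\tau\in\mathcal H$ with $\|\psi_\tau\|_{\mathcal H}\le\varkappa_\tau$ and $\psi_\tau\ge\Gamma_\tau$ everywhere.

\emph{Passage to a polynomial.} Choose $\rho\in(0,1)$ with $\rho^{-3}<1+\epsilon$ and put $\psi(z)=\rho^{-2}\psi_{\rho^2\tau}(\rho z)$. Since $\Gamma_{\rho^2\tau}(\rho z)=\rho^2\Gamma_\tau(z)$, we have $\psi\ge\Gamma_\tau$. Also $\|\psi\|_{\mathcal H}\le\rho^{-3}\varkappa_\tau$. By the Cauchy--Schwarz inequality, the homogeneous part $\psi^{(k)}$ of degree $k$ satisfies
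\[
|\psi^{(k)}(z)|\le\rho^{-3}\varkappa_\tau h_k,\qquad h_k=(\rho|z|)^k/\sqrt{k!}.
\]

Let $d\ge2$ be even. If $\rho^2|z|^2\le d$, then $h_{k+1}\le h_k$ for $k\ge d$ and $h_{k+1}\le h_k/2$ for $k\ge4d$. So $\sum_{k>d}h_k\le(3d+1)h_d$. If $\rho^2|z|^2>d$, then $h_k\le h_d$ for all $k\le d$, and $\Gamma_\tau(z)\le D|z|^2\le Ch_d$. In both cases
\[
P_d(z):=\sum_{k\le d}\psi^{(k)}(z)+C\,d\,\rho^d\,\frac{|z|^d}{\sqrt{d!}}\ \ge\ \Gamma_\tau(z),
\]
with $C$ independent of $d$ and $z$. With $j=d/2$ we have
\[
\bigl\||z|^d\bigr\|_{\mathcal H}^2=(j!)^2\sum_{k_1+\cdots+k_D=j}\ \prod_{i=1}^D\binom{2k_i}{k_i}\le(j+1)^D\,d! .
\]
Thus the norm of the added term tends to zero as $d\to\infty$, and $\|P_d\|_{\mathcal H}<(1+\epsilon)\varkappa_\tau$ for large $d$. Take $P=P_d+c(|z|^2+|z|^d)$ with small $c>0$.
\end{proof}

\subsection{Asymptotic normality of $S_n$}

\begin{proof}[Proof of Lemma \ref{lclt}]
Different rank cells are independent, so (\ref{ee}) gives $\E_u\hat P_i=P(z^{(i)})$. It also shows that $\Var_u\hat P_i$ is a fixed polynomial in $z^{(i)}$ and in the bounded quantities $v_2$ of the $D$ cells. This polynomial has degree at most $2d-2$ in $z^{(i)}$. It equals $\|P\|_{\mathcal H}^2$ when $z^{(i)}=0$ and all $v_2=1$. In particular, $\Var_u\hat P_i\le C(1+|z^{(i)}|^{2d-2})$.

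Put $s=\E_uS_n$. By (\ref{pol}),
\begin{equation}\label{coer}
\sum_i|z^{(i)}|^2\le CM^{1/2}s,\qquad
\sum_i|z^{(i)}|^{2d-2}\le\Bigl(\sum_i|z^{(i)}|^d\Bigr)^{2-2/d}\le CM^{1-1/d}s^{2-2/d}.
\end{equation}
It suffices to consider sequences along which $s\to\infty$ or $s=O(1)$. In the first case $\Var_uS_n\le C(1+s^{2-2/d})=o(s^2)$, so $\Pb_u(S_n\le x)\to0$.

Let $s=O(1)$. By (\ref{coer}), only $O(M^{3/4})$ groups have $|z^{(i)}|>M^{-1/8}$, and the sum of their variances is $o(M)$. Their contribution to $S_n-s$ tends to zero in probability. In the other groups, (\ref{reg}) and (\ref{v}) give $v_2=1+o(1)$ and $|v_j|\le C$ for $j\le4$. Hence $\Var_u\hat P_i=\|P\|_{\mathcal H}^2+o(1)$ and $\E_u\hat P_i^4\le C$, uniformly over these groups. By Lyapunov's theorem, $S_n-s$ is asymptotically standard normal.
\end{proof}

\subsection{Upper bound in Theorem \ref{th2}}\label{send}

Assume $m=o(n)$ and (\ref{B}), and put $\sigma=\kappa B^{3/2}(C_0-1)^{-1/2}$. Fix $\epsilon\in(0,\alpha/12)$. We choose the parameters in the following order.

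First take $A$ so large that both bounds in (\ref{err}) are at most $\epsilon$. Then take large constants $\Theta$ and $D_0$, as specified below, and an integer $D\ge D_0/\epsilon^2$. Let $M$ be a multiple of $D$ with $M=(\Theta+o(1))m^{2/3}$. Put
\[
\tau=\frac B{3\Theta(C_0-1)},\qquad\Sigma=\Theta Bm^{1/3},
\]
and take $P$ from Lemma \ref{lpol}.

By (\ref{err}) and Lemma \ref{lclt}, $\alpha(K_{2n})\le\alpha-\epsilon+o(1)$. An alternative that is not moderate is accepted with probability at most $\epsilon$. Consider a moderate alternative in $\Psi_n(b_n)$. The estimates below hold for large $n$, uniformly over such alternatives.

\emph{The penalty.} By (\ref{rough}), $\mathcal E=O(m^{-1/3})$. So (\ref{len}) gives $\sum|J_j|^2\le(C_0+o(1))/m$. Each $J_j$ with $\nu_j\ge1$ has length at least $1/(2M)$. The total length of these intervals is therefore at most $2M\sum|J_j|^2=o(1)$. By the Cauchy--Schwarz inequality, the other intervals contribute at least $(1-o(1))/m$ to $\sum|J_j|^2$. Using (\ref{reg}), we get
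\begin{equation}\label{pen}
\Lambda\le(C_0-1+o(1))M^2/m,\qquad\tau\Lambda\le(1/3+o(1))\Sigma .
\end{equation}

\emph{The signal.} By (\ref{tr}) and (\ref{B}), $\sum z(J_j)^2\ge(1-o(1))\Sigma$. Since $m=o(n)$, the right side of (\ref{short}) is $(CA\Theta^{1/2}+o(1))m^{1/3}$. Choose $\Theta$ so that this is less than $\epsilon^2\Sigma$. Then $\sum z(\tilde J_j)^2\ge(1-3\epsilon)\Sigma$.

By (\ref{pen}), the right side of (\ref{long}) is at most $CA^{1/2}\Theta^{5/4}D_0^{-1/8}m^{1/3}$. Choose $D_0$ so that this is less than $\epsilon\Sigma$. Then
\begin{equation}\label{sig}
\sum_{j:\,1\le\nu_j<D_0}z(\tilde J_j)^2\ge(1-4\epsilon)\Sigma .
\end{equation}

The random cut splits each interval in (\ref{sig}) with probability at most $D_0/D\le\epsilon^2$. By Markov's inequality, with probability at least $1-\epsilon$ the split intervals carry at most the fraction $\epsilon$ of this sum. In each group, the intervals that are not split form an admissible family in the definition of $\Gamma_\tau$. For such a cut, (\ref{pol}), (\ref{pen}) and (\ref{sig}) give
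\[
\sum_iP(z^{(i)})\ge\sum_i\Gamma_\tau(z^{(i)})\ge(1-5\epsilon)\Sigma-\tau\Lambda\ge(2/3-6\epsilon)\Sigma .
\]
On the other hand,
\[
(M/D)^{1/2}\|P\|_{\mathcal H}\le(1+\epsilon)\frac2\kappa\Bigl(\frac M{27\tau}\Bigr)^{1/2}=(1+\epsilon+o(1))\,\frac{2\Sigma}{3\sigma}.
\]
Hence $\E_uS_n\ge(1-11\epsilon)\sigma$.

Apply Lemma \ref{lclt} and average over the cut and the pilot sample. We obtain
\[
\limsup_{n\to\infty}\beta(K_{2n},\Psi_n(b_n))\le\Phi\bigl(x_{\alpha-2\epsilon}-(1-11\epsilon)\sigma\bigr)+2\epsilon .
\]
Letting $\epsilon\to0$ gives $\limsup\beta_n(\alpha,b_n)\le\Phi(x_\alpha-\sigma)$. This completes the proof of Theorem \ref{th2}. \qed

\end{document}
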